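# Locally Private Sublinear Average Degree Approximation: A Phase Transition at Ratio Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many vertices of an $n$-vertex graph must be accessed to approximate its average degree when each vertex privatizes its own answers. For constant $\epsilon$ and average degree at least 1, the answer under $\epsilon$-local edge differential privacy is $\tilde\Theta(n^{1/2})$ for every fixed ratio above 2, $\tilde\Theta(n^{4/7})$ for ratio exactly 2, and $\tilde\Theta(n^{2/3})$ for every fixed ratio between 1 and 2. With a trusted curator, $\tilde O(n^{1/2})$ accesses suffice in all three cases. We determine the whole transition around ratio 2, at every density, up to logarithmic factors. Our algorithms use at most two rounds, and our lower bound allows unlimited interaction.

## 1 INTRODUCTION

An analyst studying a large social network can contact only a few of its members, and those members may not trust the analyst with their lists of friends. Sublinear algorithms address the first difficulty, and local differential privacy addresses the second. We study the two together for the *average degree*.

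Feige [7] approximates the average degree within ratio $2+\alpha$ from the degrees of $O(\sqrt n/\alpha)$ random vertices. Goldreich and Ron [8] reach ratio $1+\alpha$ by also looking at neighbors. Sivasubramaniam, Li and He [12] gave the first private sublinear estimator. They chose to build on Feige's algorithm, on the grounds that neighbor information reveals more about the graph. With a trusted curator this turned out to cost little: for fixed $\alpha$ and $\epsilon$, Blocki, Grigorescu and Mukherjee [2] obtain ratio $1+\alpha$ with $\tilde O(\sqrt n)$ queries, and Tětek [13] improved their bound.

We ask whether *ratio 2 becomes a real barrier when there is no curator*. Edge privacy has been studied extensively in the local model [3, 4, 6, 9], but that work lets every vertex take part. To our knowledge, the number of vertices needed for a given ratio has not been considered.

Suppose the average degree is promised to be at least $d\ge1$, and put $N=n/d$. Let $q(r)$ be the least number of vertices (at least one) that an $\epsilon$-locally edge private protocol must access to achieve ratio $r$. A tilde hides powers of $\log n$.

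**Theorem 1.** *Fix $\epsilon\in(0,1]$. Uniformly over $d$ and $0\le\alpha\le 1/2$,*
$$q(2+\alpha)=\tilde\Theta\big(\min\{\sqrt{N/\alpha},\,N^{4/7}\}\big),\qquad q(2-\alpha)=\tilde\Theta\big(\max\{(\alpha N)^{2/3},\,N^{4/7}\}\big).$$
*Moreover, for fixed $r\in(1,2)$, we have $q(r)=\tilde\Theta((N/\epsilon)^{2/3})$ uniformly over $(\ln n)/\sqrt N\le\epsilon\le1$.*

The theorem reflects a competition between two effects. With $s$ accesses, about $n/s$ vertices can hide from the analyst, and the edges among them add about $N/s^2$ to the ratio. Noisy reports about neighbors certify a small part of the remaining structure, which subtracts about $s^{3/2}/N$. The two terms balance at $s=N^{4/7}$.

Our contributions are the following.

- A one-round protocol achieves any fixed ratio above 1 with $\tilde O((N/\epsilon)^{2/3})$ accesses.
- A two-round protocol attains the bounds near ratio 2. Up to logarithms, it reduces the factor $1/\alpha$ in the number of vertices accessed by [7, 12] to $1/\sqrt\alpha$.
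- A matching lower bound holds for fully interactive protocols that choose adaptively whom to access. The interactive lower bounds of [3, 6] are reductions from summation. Ours deals directly with edges whose two endpoints both report.

**Organization.** Section 2 defines the model. Section 3 gives the two algorithms with their privacy and accuracy analyses. Section 4 proves the lower bound and Theorem 1, and Section 5 lists open questions.

## 2 BACKGROUND

Throughout, $L=\ln n$, $n$ is sufficiently large, and $0<\epsilon\le1$.

**Average Degree Approximation.** Let $G$ be a simple undirected graph on $V=[n]$, and let $\Gamma(v)$ be the neighborhood of $v$. Write $\mathrm{vol}(U)=\sum_{v\in U}\deg(v)$, $M=\mathrm{vol}(V)$ and $\bar d=M/n$. An estimate $\hat d$ has *ratio $r$* if $\Pr[\bar d/r\le\hat d\le\bar d]\ge2/3$ on every graph with $\bar d\ge d$. As in [12, 14], one access concerns one vertex together with its neighborhood.

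**Local Differential Privacy.** Each vertex $v$ holds a list $X_v\subseteq V\setminus\{v\}$, which on a graph is $\Gamma(v)$. The analyst repeatedly selects a vertex, sends it a request, and receives a randomized reply. All choices may depend on the past. Vertices may keep private state and may be selected many times. The protocol makes *$s$ accesses* if it always selects at most $s$ distinct vertices.

The transcript $\tau$ includes the output. We assume that transcripts form a countable set and that the protocol halts almost surely on all lists. Let $S(\tau)$ be the set of accessed vertices. Let $\lambda_v(\tau,X)$ be the probability that $v$, holding $X$ and given its requests in $\tau$, makes its replies in $\tau$. Then
$$\Pr[\tau]=\lambda_0(\tau)\prod_{v\in S(\tau)}\lambda_v(\tau,X_v),\tag{1}$$
where $\lambda_0$ does not depend on the lists.

**Definition 1** (Local Edge Differential Privacy). *A protocol is $\epsilon$-LEDP if $\lambda_v(\tau,X)\le e^\epsilon\lambda_v(\tau,X')$ for all $v$ and $\tau$ and all lists $X,X'$ differing in one element.*

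This is the per-vertex guarantee of [9], imposed on the entire interaction. It covers every protocol built from local randomizers whose budgets sum to at most $\epsilon$ at each vertex (cf. [4]). It implies that the transcript is $2\epsilon$-edge-DP.

Let $\mathrm{Lap}(b)$ be the distribution on integers with mass proportional to $e^{-|k|/b}$.

**Theorem 2** (Laplace Mechanism [5]). *Adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to each coordinate of an integer vector of $\ell_1$-sensitivity $\Delta$ is $\epsilon$-DP. Privacy parameters add under adaptive composition.*

For $b\ge1$, $\mathrm{Lap}(b)$ has variance $O(b^2)$. By Bernstein's inequality, a sum of $t$ independent copies is $O(b(\sqrt{tL}+L))$ in absolute value with probability at least $1-n^{-10}$.

## 3 LOCALLY PRIVATE AVERAGE DEGREE APPROXIMATION

Put $\rho=s/n$, so that $\rho M=s\bar d$. A *sample* contains each vertex independently with probability $\rho$. Both algorithms abort if a sample has more than $2s$ vertices, so they make $O(s)$ accesses. Aborting has probability $o(1)$, and we ignore it below.

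### 3.1 Ratios Close to One

An edge $uv$ can be reported by $v$ even when $u$ is not accessed. Algorithm 1 uses such reports to estimate the very large degrees one by one. It handles the other vertices by sampling.

---
**Algorithm 1** One-Round Estimator

1. **INPUT:** $s\le n$, $\alpha\in(0,1]$, budget $\epsilon$.
2. Draw independent samples $S$ and $S'$.
3. Each $v\in S$ sends $\tilde X_v$, the indicator vector of $\Gamma(v)$ with $\mathrm{Lap}(2/\epsilon)$ noise in each coordinate.
4. Each $v\in S'$ sends $\tilde d_v=\deg(v)+\mathrm{Lap}(2/\epsilon)$.
5. Set $\hat c(u)=\sum_{v\in S}\tilde X_v(u)$ and $W=\{u:\hat c(u)>10\kappa/\alpha\}$, where $\kappa=C\sqrt{sL}/\epsilon$ for a large constant $C$.
6. **return** $\big(\sum_{u\in W}\hat c(u)+\sum_{v\in S'\setminus W}\tilde d_v\big)/\big(s(1+\alpha/3)\big)$.
---

**Theorem 3.** *Algorithm 1 is $\epsilon$-LEDP. There is a constant $C'$ such that it has ratio $1+\alpha$ whenever $\epsilon\ge N^{-1/2}$ and $\max\{L^2,\,C'\alpha^{-2}L^{1/3}(N/\epsilon)^{2/3}\}\le s\le n$.*

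*Proof.* A vertex runs at most two Laplace mechanisms, each with budget $\epsilon/2$.

By Bernstein's inequality, with probability $1-o(1)$ we have $|\hat c(u)-\rho\deg(u)|\le\kappa$ for all $u$. Condition on such values $\hat c$. The first sum in Line 6 is then $(1\pm\alpha/9)\rho\,\mathrm{vol}(W)$, and every $v\notin W$ has $\rho\deg(v)\le11\kappa/\alpha$. The second sum has mean $\rho\,\mathrm{vol}(V\setminus W)$ and variance at most $11\kappa M/\alpha+O(s/\epsilon^2)$. Divided by $(\rho M)^2$, this variance is
$$O\Big(\frac{N\sqrt L}{\alpha\epsilon s^{3/2}}+\frac1{\epsilon^2s}\Big)=O(\alpha^2/C'),$$
since $\epsilon^{-2}\le(N/\epsilon)^{2/3}$. By Chebyshev's inequality, the two sums total $(1\pm\alpha/3)\rho M$ with probability at least $0.9$. Finally, $(1+\alpha/3)/(1-\alpha/3)\le1+\alpha$. □

### 3.2 Ratios Close to Two

In this subsection $\epsilon$ is a constant. Following [8], we group vertices by degree and estimate the volume of the groups that are well represented in the sample. Let $H$ be the union of the other groups, and put
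$$T=\mathrm{vol}(V\setminus H),\qquad Y=\sum_{v\notin H}|\Gamma(v)\setminus H|.$$
Exactly $T-Y$ edges leave $H$, so
$$M=T+\mathrm{vol}(H)\le 2T-Y+|H|^2.\tag{2}$$
To improve on the ratio given by $T$ alone, it suffices to certify that *either* $\mathrm{vol}(H)$ *or* $Y$ is large. We do this by testing whether the edges from one group concentrate on few endpoints. The test estimates a truncated second moment with the random signs of Alon, Matias and Szegedy [1]. We have not optimized the powers of $L$.

---
**Algorithm 2** Two-Round Estimator

1. **INPUT:** $s$, budget $\epsilon$. Set $h=L^{16}/\rho$ and $D_j=2^jL^2$ for $0\le j\le\lceil\log_2n\rceil$.
2. Draw a sample $S$. Each $v\in S$ sends two noisy degrees $\tilde d_v,\tilde d'_v$ and a noisy indicator vector $\tilde X_v$, all with independent $\mathrm{Lap}(4/\epsilon)$ noise.
3. The *class* of $v$ is the least $j$ with $\tilde d'_v\le D_j$ (the last $j$ if there is none). Let $A_j$ be the set of sampled vertices of class $j$. Set $t_j=|A_j|$, $\hat a_j=\sum_{v\in A_j}\tilde d_v$ and $e_j=LD_j\sqrt{t_j}$.
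4. Call $j$ *big* if $t_j\ge L^{14}$. Summing over big $j$ only, set $\hat T=\sum\hat a_j$, $E=\sum e_j$ and $\hat B=\sum_{j:D_j\ge8h}\hat a_j$.
5. Call a big $j$ *active* if $\hat a_j\ge\max\{L^{27}h,\,t_j/L^2\}$. For active $j$, set $\kappa_j=L^{20}\sqrt{t_j}$ and $g_j=L^{-3}\min\{\hat a_j,\ \hat a_j^2/(h\kappa_j)\}$.
6. If no class is active, **return** $(\hat T-E)/s$. Otherwise take the active $j$ with the largest $g_j$, and write $A,t,\hat a,\kappa,g$ for its values.
7. Set $\hat c(u)=\sum_{v\in A}\tilde X_v(u)$ and $W=\{u:\hat c(u)>2\kappa\}$.
8. Draw $R=\lceil L^2\rceil$ independent uniform vectors $\sigma_i\in\{\pm1\}^V$. For each $i$, every $v\in A$ sends $\sum_{u\in\Gamma(v)\setminus W}\sigma_i(u)+\mathrm{Lap}(4R/\epsilon)$. Let $Z_i$ be the sum of these replies.
9. Set $\hat\Phi=\kappa\sum_{u\in W}\hat c(u)+\max_iZ_i^2$.
10. If $\hat\Phi\ge L^2\kappa g$ and $\hat B<g/2$, **return** $(\hat T-2E+g/2)/s$. Otherwise **return** $(\hat T-E)/s$.
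---

**Theorem 4.** *Algorithm 2 is $\epsilon$-LEDP. If $L^{23}\sqrt N\le s\le N^{2/3}$, then with probability $1-o(1)$ its output lies in $[(1-\delta)\bar d/2,\ \bar d]$, where*
$$\delta=\frac{L^{45}N}{s^2}-\frac{s^{3/2}}{L^{42}N}.$$

*Proof.* A vertex runs at most four Laplace mechanisms, each with budget $\epsilon/4$. We prove accuracy in four steps.

**Step 1: Concentration.** Imagine drawing $\tilde d_v,\tilde d'_v$ for all $v\in V$. This partitions $V$ into at most $2L$ classes $V_j$, independently of $S$ and of the values $\tilde d_v$. The following hold with probability $1-o(1)$.

(a) Every noisy degree is within $L^2/4$ of the true degree.

(b) $\rho|V_j|\le2\max\{t_j,L^{14}\}$ for all $j$.

(c) $|\Gamma(u)\cap S|\le2\rho\max\{\deg(u),16h\}$ for all $u$.

(d) For every big $j$ and every union $U$ of classes,
$$\Big|\sum_{v\in A_j}|\Gamma(v)\cap U|-\rho\sum_{v\in V_j}|\Gamma(v)\cap U|\Big|\le \frac{e_j}2,\qquad\Big|\hat a_j-\sum_{v\in A_j}\deg(v)\Big|\le \frac{e_j}2.$$

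Here (a) is a Laplace tail bound, and (b) and (c) are Chernoff bounds. For (d), degrees in $V_j$ are at most $2D_j$ by (a). Bernstein's inequality and (b) therefore bound both deviations by $O(D_j\sqrt{t_jL})$, and there are at most $4n$ choices of $U$.

Let $H$ be the union of the classes that are not big. Then $|H|\le h$ by (b), and $|\hat T-\rho T|\le E$ by (d). For $j\ge1$ and $v\in V_j$, both $\deg(v)$ and $\tilde d_v$ are at least $D_j/4$. Hence
$$e_j\le4L\hat a_j/\sqrt{t_j}\le 4\hat a_j/L^6\quad(j\ge1\text{ big}),\qquad e_0\le L^3\sqrt{2s}\le h,\tag{3}$$
where the last step uses $s\le n^{2/3}$. In particular, $e_j=o(\hat a_j)$ for every active $j$.

Put $g=0$ if no class is active. For active $j\ge1$, (3) gives
$$\frac{g_j}{e_j}\ge\frac1{4L^4}\min\Big\{\sqrt{t_j},\frac{\hat a_j}{L^{20}h}\Big\}\ge L^2.$$
A big inactive $j\ge1$ has $\hat a_j\ge t_j$, and so $e_j\le\hat a_j<L^{27}h$. Therefore
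$$E\le2L^{28}h+2g/L.\tag{4}$$

**Step 2: The test.** Call $u$ *heavy* if $\deg(u)>16h$, and let $B$ be the volume of the heavy vertices. If Line 9 is reached, we claim that with probability $1-o(1)$,
$$\hat\Phi<L^2\kappa g\ \Longrightarrow\ \rho Y\ge g,\qquad\qquad\hat\Phi\ge L^2\kappa g\ \Longrightarrow\ \rho B\ge g.\tag{5}$$

Let $c(u)=|\Gamma(u)\cap A|$, so that $\sum_uc(u)=(1\pm o(1))\hat a$. With probability $1-o(1)$, $|\hat c(u)-c(u)|\le\kappa$ for all $u$. Then $c(u)\ge\kappa$ and $\hat c(u)=\Theta(c(u))$ on $W$, while $c(u)\le3\kappa$ off $W$. Define
$$\psi^2=\sum_{u\notin W}c(u)^2,\qquad\Phi=\kappa\sum_{u\in W}c(u)+\psi^2.$$

Each $Z_i$ equals $\sum_{u\notin W}\sigma_i(u)c(u)$ plus noise. With probability $1-o(1)$, every noise term is $O(L^3\sqrt t)$, and every signed sum is $O(\sqrt L\psi)$ by Hoeffding's inequality. By the Paley–Zygmund inequality, each signed sum independently has magnitude at least $\psi/2$ with probability at least $3/16$. So with probability $1-o(1)$,
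$$\Phi=O(\hat\Phi+L^6t),\qquad\hat\Phi=O(L\Phi+L^6t).$$
Put $\Lambda=L^3\kappa g=\min\{\hat a\kappa,\hat a^2/h\}$. Since the class is active, $\Lambda\ge L^{20}\hat a\ge L^{18}t$.

If $\hat\Phi<\Lambda/L$, then $\Phi=O(\Lambda/L)$. By Cauchy–Schwarz,
$$\sum_{u\in H}c(u)\le\Phi/\kappa+\sqrt{h\Phi}=o(\hat a).$$
Thus $\sum_{v\in A}|\Gamma(v)\setminus H|\ge(1-o(1))\hat a$, and (d) gives $\rho Y\ge\hat a/2\ge g$.

If $\hat\Phi\ge\Lambda/L$, then $\Phi=\Omega(\Lambda/L^2)$. By (c), a vertex that is not heavy has $c(u)\le32L^{16}<\kappa$. Such vertices lie outside $W$ and together contribute at most $64L^{16}\hat a\le64\Lambda/L^4$ to $\Phi$. A heavy vertex contributes at most $3\kappa c(u)\le6\kappa\rho\deg(u)$. Hence $\rho B=\Omega(\Lambda/(L^2\kappa))=\Omega(Lg)$, which proves (5).

**Step 3: The output.** Let $x$ be $s$ times the output. We show that
$$x\le\rho M\le2x+6E+\rho h^2-g/4.\tag{6}$$

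Suppose first that the algorithm returns $(\hat T-E)/s$. We claim that $\rho Y\ge g/4-E/2$. This is trivial if $g=0$, and it follows from (5) if $\hat\Phi<L^2\kappa g$. In the remaining case $\hat B\ge g/2$. Vertices in the classes counted by $\hat B$ have degree at least $2h$, so at least half of their neighbors lie outside $H$. This gives $\rho Y\ge(\hat B-E)/2$, proving the claim. Now (6) follows from (2) and $|\hat T-\rho T|\le E$.

Otherwise, $\rho B\ge g$ and $\hat B<g/2$. A heavy vertex outside $H$ belongs to a class counted by $\hat B$. Hence $\rho\,\mathrm{vol}(H)\ge g-\hat B-E\ge g/2-E$, which gives $x\le\rho M$. Also, $\rho M\le2\hat T+2E+\rho h^2=2x+6E+\rho h^2-g$.

This proves (6). Together with (4), it yields
$$x\le\rho M\le2x+L^{29}h-g/8.\tag{7}$$

**Step 4: The size of $g$.** We have
$$\frac h{\rho M}\le \frac{L^{16}N}{s^2}\le L^{-30}.\tag{8}$$
Thus $h^2=o(M)$, and (2) gives $T\ge(1/2-o(1))M$. Some big class therefore has $\mathrm{vol}(V_j)\ge M/(5L)$. By (d) and (3), it has $\hat a_j\ge\rho M/(10L)$. It is active, by (8) and $\rho M\ge s\ge t_j/2$. Using (8), $\kappa_j\le L^{20}\sqrt{2s}$ and $s^{3/2}\le N$, we get
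$$g\ge\frac{\rho M}{10L^4}\min\Big\{1,\frac{s^{3/2}}{15L^{37}N}\Big\}\ge\frac{8\rho M\,s^{3/2}}{L^{42}N}.$$
Substituting this and (8) into (7) gives $(1-\delta)\rho M\le2x$. □

## 4 LOWER BOUND

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $s\ge L$, and suppose that $\eta:=L^3s(1+\epsilon\sqrt s)/N\le c_0$. If an $\epsilon$-LEDP protocol with $s$ accesses has ratio $r$, then*
$$r\ge2+c_0N/s^2-C_0\big(\eta+\sqrt{Ls/n}\big).$$

As in the degree-query examples of [7], we compare two graphs. In one, most edges end at a few hidden hubs. In the other, most edges join ordinary vertices. To defeat questions about neighbors, we draw the hub weights from distributions with matching moments. Moment matching is standard in functional estimation [15], and Issartel [10] uses it for sequentially interactive local privacy with independent data. We need two further tools, because our protocols are fully interactive and adjacent vertices share data.

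### 4.1 Independent Lists

For $y\in[0,1]^V$, let each list $X_v$ contain each $u\ne v$ with probability $y_u$, all independently. These lists need not come from an undirected graph, but the protocol can still be run on them. Let $Q_y$ be the law of the transcript of an $\epsilon$-LEDP protocol with $s$ accesses. Set
$$K=\lceil L\rceil,\qquad y^*=\frac1{8L(1+\epsilon\sqrt s)}.$$

**Lemma 1.** *Fix all weights except $y_u$, and write $Q_z$ for the law when $y_u=z$.*

*(i) If distributions $\pi,\pi'$ on $[0,y^*]$ have the same first $K$ moments, then $\mathrm{TV}(\mathbb E_{z\sim\pi}Q_z,\ \mathbb E_{z\sim\pi'}Q_z)\le n^{-2}$.*

*(ii) For all $z,z'\in[0,y^*]$ and all events $\mathcal E$, we have $Q_z(\mathcal E)\le e^2(Q_{z'}(\mathcal E)+1/n)$.*

*Proof.* Average (1) over the independent lists. The factor of $u$ does not depend on $z$. The factor of any other accessed $v$ has the form $(1-z)I_v+zJ_v$ with $J_v/I_v\in[e^{-\epsilon},e^\epsilon]$. Hence
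$$Q_{z'+x}(\tau)=Q_{z'}(\tau)R(x),\qquad R(x)=\prod_{v\in S(\tau)\setminus\{u\}}(1+xa_v(\tau)),$$
where $|a_v|\le e^\epsilon-1\le2\epsilon$. Take expectations over $\tau\sim Q_{z'}$. The polynomial $\mathbb ER(x)$ equals 1 whenever $z'+x\in[0,1]$, so it equals 1 identically.

(i) Take $z'=0$, and let $x=x_1+ix_2$ have modulus $x_0=1/(4\epsilon\sqrt s)$. Since $|x_1a_v|\le1/2$,
$$|1+xa_v|^2\le(1+x_1a_v)^2(1+4x_2^2a_v^2).$$
So $|R(x)|\le e^{1/2}R(x_1)$, and $\mathbb E|R(x)|\le2$. By Cauchy's integral formula, the coefficient $R_j$ of $x^j$ satisfies $\mathbb E|R_j|\le2x_0^{-j}$. The terms of degree at most $K$ cancel between the two mixtures. Their distance is therefore at most
$$\sum_{j>K}(y^*/x_0)^j\le\sum_{j>K}(2L)^{-j}\le n^{-2}.$$

(ii) Let $x=z-z'$. We use $w-w^2\le\ln(1+w)\le w$ for $|w|\le1/2$. This gives
$$R(x)^L\le e^{Lx\sum a_v}\le R(Lx)\,e^{L^2x^2\sum a_v^2}\le eR(Lx),$$
and so $\mathbb ER(x)^L\le e$. By Hölder's inequality, $Q_z(\mathcal E)\le e\,Q_{z'}(\mathcal E)^{1-1/L}\le e^2(Q_{z'}(\mathcal E)+1/n)$. □

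### 4.2 Shared Edges

Next we show that the protocol cannot tell whether the two endpoints of a pair agree about it. Factorization and Hellinger distance are also the tools used for full interaction in [11].

**Lemma 2.** *Suppose that $y_v=p\le1/8$ for all $v$ in a set $U$. Let $Q^{\rm sym}_y$ be the law of the transcript when, for each pair $u,v\in U$, one coin of bias $p$ decides both $u\in X_v$ and $v\in X_u$. Then $\mathrm{TV}(Q_y,Q_y^{\rm sym})\le13\,\epsilon ps^{3/2}$.*

*Proof.* Describe each pair in $U$ by a state in $\{00,01,10,11\}$. Let $\mu_\theta$ use one shared coin with probability $\theta$, and two independent coins otherwise. Then $\mu_\theta(00)\ge1-2p$ and
$$\frac{d\mu_\theta}{d\theta}=p(1-p)\cdot(1,-1,-1,1).$$

Fix a transcript $\tau$ of positive probability. Let $F_\tau(\theta)$ be its probability when the pairs have independent states with law $\mu_\theta$. Let $\omega$ list the states of the pairs inside $S=S(\tau)\cap U$. All other entries of accessed lists are independent of each other and of $\omega$, and their law does not depend on $\theta$. Averaging them out in (1) gives
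$$F_\tau(\theta)=\text{const}\cdot\mathbb E_\theta f(\omega),\qquad f=\prod_{v\in S}f_v.$$
Here $f_v$ depends only on $v$'s own entries, and it changes by a factor of at most $e^\epsilon$ when one entry is flipped.

Let $a_{uv}(\omega)$ be the relative change in $f_u$ when its entry for $v$ goes from 0 to 1. Put $k_{uv}=\mathbf 1\{\omega_{uv}=00\}\,a_{uv}a_{vu}$, so that $|k_{uv}|\le4\epsilon^2$. Let $\nu$ be the law of $\omega$ reweighted by $f$. Differentiating one pair at a time gives
$$(\ln F_\tau)'(\theta)=\frac{p(1-p)}{\mu_\theta(00)}\sum_{\{u,v\}\subseteq S}\mathbb E_\nu k_{uv}.$$

Under $\nu$, a given pair has a state other than $00$ with probability at most $e^{2\epsilon}\cdot2p/(1-2p)\le20p$. The function $k_{uv}$ depends on fewer than $2s$ pairs. Hence
$$|\mathbb E_\nu k_{uv}-k_{uv}(\mathbf 0)|\le8\epsilon^2\cdot40sp.$$
Also, $1/\mu_\theta(00)\le1+3p$. So for every $\theta$, the derivative $(\ln F_\tau)'(\theta)$ is within $\zeta=166\,\epsilon^2p^2s^3$ of $p(1-p)\sum k_{uv}(\mathbf 0)$, which does not depend on $\theta$.

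Integrating over the two halves of $[0,1]$ gives $F_\tau(0)F_\tau(1)\ge e^{-\zeta}F_\tau(1/2)^2$. Since $\sum_\tau F_\tau(1/2)=1$, we obtain $\sum_\tau\sqrt{F_\tau(0)F_\tau(1)}\ge e^{-\zeta/2}$. The total variation distance is thus at most $\sqrt{1-e^{-\zeta}}\le\sqrt\zeta$. □

### 4.3 The Hard Graphs

*Proof of Theorem 5.* **Weights.** Set $p=2/N$, $z_0=1000ps$, and $z_i=i^2y^*/K^2$ for $1\le i\le K$. Then $\beta:=z_0/z_1=O(\eta)$. For small $c_0$ we have $\beta\le1/20$ and $p\le1/8$.

Let $\ell_0,\dots,\ell_K$ be the values at $p$ of the Lagrange basis polynomials for the nodes $z_0,\dots,z_K$. They sum to 1, and $\ell_0\ge1$ because $p<z_0<z_1$. For $i\ge1$,
$$|\ell_i|\le\frac\beta{i^2-\beta}\prod_{\substack{1\le j\le K\\ j\ne i}}\frac{j^2}{|i^2-j^2|}=\frac\beta{i^2-\beta}\cdot\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le\frac{4\beta}{i^2}.$$
Write $x^+$ and $x^-$ for positive and negative parts. Then $\gamma:=\sum\ell_i^-\le7\beta$ and $\sum\ell_i^+=1+\gamma$. Put $w_i=p\ell_i/z_i$ and $W_\pm=\sum w_i^\pm$, so that
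$$W_-\le\frac1{1000s}\le W_+\le\frac1{500s}.$$
With $\delta_z$ denoting a point mass, define the probability distributions
$$\pi_0=\frac{\delta_p+\sum w_i^-\delta_{z_i}}{1+W_-},\qquad\pi_1=\frac{(1+W_--W_+)\,\delta_0+\sum w_i^+\delta_{z_i}}{1+W_-}.$$
Interpolating $x^{j-1}$ gives $p^j=\sum w_iz_i^j$ for $1\le j\le K$. So $\pi_0$ and $\pi_1$ have the same first $K$ moments.

**Graphs.** For $b\in\{0,1\}$, draw the weights $y_u$ independently from $\pi_b$. Call $u$ a *hub* if $y_u\in\{z_0,\dots,z_K\}$. Every other vertex has weight $p_b$, where $p_0=p$ and $p_1=0$. Build $G_b$ as follows, with independent choices.

- Two non-hubs are joined with probability $p_b$.
- A hub $u$ and a non-hub are joined with probability $y_u$.
- The hubs form an independent set if $b=0$, and a clique if $b=1$.

**Indistinguishability.** Let $P^b$ be the law of the transcript on $G_b$, and let $Q^b=\mathbb E_{y\sim\pi_b^n}Q_y$. Replacing the weights one at a time and using Lemma 1(i), we get $\mathrm{TV}(Q^0,Q^1)\le1/n$.

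Consider the experiment defining $Q^b$. A vertex is a hub with probability at most $1/(500s)\le1/2$. Lemma 1(ii) with $z'=p_b$ therefore gives
$$\Pr[u\text{ is a hub and is accessed}]\le\frac{e^2}{500s}\Big(2\Pr[u\text{ is accessed}]+\frac1n\Big).$$
Summing over $u$, some hub is accessed with probability at most $e^2(2s+1)/(500s)<0.05$.

Now fix $y$, and apply Lemma 2 to the set $U$ of non-hubs. Its error is $O(\epsilon ps^{3/2})=o(1)$. The non-hub lists have the same joint law in $G_b$ as in the experiment defining $Q_y^{\rm sym}$. So the two experiments give equal probability to each transcript that accesses no hub. Averaging over $y$ gives $\mathrm{TV}(P^b,Q^b)\le0.05+o(1)$, and hence
$$\mathrm{TV}(P^0,P^1)\le0.1+o(1).\tag{9}$$

**Average degrees.** Let $\xi=1/s+\sqrt{Ls/n}$, which is $o(1)$. Let $k$ be the number of hubs and $Y$ their total weight. Then $\mathbb EY=np(b+\gamma)/(1+W_-)$ and
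$$\mathrm{Var}\,Y\le np\sum_i|\ell_i|z_i\le npz_0(2+4K)=O(np^2sL).$$
Given $y$, the number of edges with a non-hub endpoint is a sum of independent indicators with mean $p_b\binom{n-k}2+(n-k)Y$. The variable $k$ is binomial with mean $O(n/s)$. For $b=1$ its mean is $\Theta(n/s)$, which tends to infinity, and the clique adds $k(k-1)/n$ to the average degree. By Chebyshev's inequality, each of the following holds with probability at least $0.99$:
$$\bar d(G_0)=np\,\big(1+2\gamma\pm O(\xi)\big),\qquad\bar d(G_1)\ge np\,\big(2+2\gamma-O(\xi)+\Omega(N/s^2)\big).$$
Both values exceed $d$, since $np=2d$.

Suppose $r$ were smaller than the quotient of the lower bound on $\bar d(G_1)$ by the upper bound on $\bar d(G_0)$. Thresholding the output would then distinguish $P^0$ from $P^1$ with advantage at least $0.3$, contradicting (9). Hence $r\ge2+\Omega(N/s^2)-O(\gamma+\xi)$. Finally, $\gamma=O(\eta)$ and $1/s=o(N/s^2)$. □

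### 4.4 Proof of Theorem 1

*Upper bounds.* Let $s$ be $L^{50}$ times the claimed bound for $2\pm\alpha$. Then $s\ge L^{23}\sqrt N$. If $s>N^{2/3}$, Theorem 3 gives ratio $3/2$ with $\tilde O(s)$ accesses. Otherwise, Theorem 4 gives ratio $2/(1-\delta)$, and we have three cases.

- If $s\ge L^{50}\sqrt{N/\alpha}$, then $\delta\le\alpha/3$, and the ratio is at most $2+\alpha$.
- If $s\ge L^{50}N^{4/7}$, then $\delta\le-s^{3/2}/(2L^{42}N)$, and the ratio is below 2.
- If both $s\ge L^{50}N^{4/7}$ and $s\ge L^{50}(\alpha N)^{2/3}$, then $\delta\le-\alpha$, and the ratio is at most $2-\alpha$.

*Lower bounds.* Let $s$ be the claimed bound divided by $L^{10}$. If $s<L$, there is nothing to prove. Otherwise $\eta\le2L^3s^{3/2}/N=o(1)$, so Theorem 5 applies. The term $\sqrt{Ls/n}$ is $O(L^3s^{3/2}/N)$ if $s\ge\sqrt N$, and it is $o(N/s^2)$ if $s<\sqrt N$. Hence
$$r\ge2+\Omega(N/s^2)-O(L^3s^{3/2}/N).$$
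When $s\le N^{4/7}/L^{10}$, the last term is $o(N/s^2)$, so $r>2$. If also $s\le\sqrt{N/\alpha}/L^{10}$, then $r>2+\alpha$. When $s=(\alpha N)^{2/3}/L^{10}$, the last term is $o(\alpha)$, so $r>2-\alpha$.

*Varying $\epsilon$.* The upper bound is Theorem 3, whose condition $s\le n$ can be met because $\epsilon\ge L/\sqrt N$. For the lower bound, take $s=(N/\epsilon)^{2/3}/L^{10}$, and again assume $s\ge L$. Then $s\le N/L^{10}$ and $\eta=o(1)$, so Theorem 5 gives $r\ge2-o(1)$. □

## 5 DISCUSSION

The concern raised in [12] about neighbor information has a precise form in the local model. Such information does take the ratio below 2, but only with polynomially more participants.

Several questions remain. Our measure is the number of vertices accessed, and an accessed vertex may send $n$ numbers, so it would be useful to attain the same bounds with short messages. Algorithm 2 uses a second round, and we do not know whether one round achieves ratio 2 with $\tilde O(N^{4/7})$ accesses. Our lower bound is for the pure, per-vertex guarantee of Definition 1. We have not extended it to approximate privacy or to the weaker transcript-level definition of [6]. The logarithmic factors, and the dependence on $\epsilon$ at ratio exactly 2, are also open.
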